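# A short proof of the breakdown point of depth-weighted multivariate regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Breakdown point; influence function; projection depth; Stahel–Donoho estimator.

*MSC 2010:* Primary 62J05; secondary 62G35

*Abstract:* A short, self-contained proof is given that the projection depth-weighted regression estimator of Dutta & Genton (2017) has breakdown point $\lfloor (n-p-q+1)/2\rfloor/n$, for $p$ predictors, $q$ responses and $n\ge p+q+1$ observations in general position. As in the original proof, the scale is the modified median absolute deviation of order $p+q$. With the ordinary version the formula is false in general. The cut-off in the weights may be fixed or equal to the median depth. Non-existence of the estimator counts as breakdown, but the value does not depend on this convention if the cut-off is fixed, if $q\le p$, or if $n>2(p+q)$. For a fixed cut-off and a spherical model with a regular marginal density, the bounded influence function is also derived directly.

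## 1. INTRODUCTION

Consider the model $\mathbf Y=\boldsymbol\alpha+\mathbf B^\top\mathbf X+\mathbf e$, with predictor $\mathbf X\in\mathbb R^p$ and response $\mathbf Y\in\mathbb R^q$, where $p,q\ge1$. Put $d=p+q$, and write the observations as $\mathbf z_i=(\mathbf y_i^\top,\mathbf x_i^\top)^\top\in\mathbb R^d$ for $1\le i\le n$. Estimates $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Sigma}$ of their joint location and scatter, partitioned in the same way, give

$$\hat{\mathbf B}=\hat{\boldsymbol\Sigma}_{XX}^{-1}\hat{\boldsymbol\Sigma}_{XY},\qquad \hat{\boldsymbol\alpha}=\hat{\boldsymbol\mu}_Y-\hat{\mathbf B}^\top\hat{\boldsymbol\mu}_X,\qquad \hat{\boldsymbol\Sigma}_{\mathbf e}=\hat{\boldsymbol\Sigma}_{YY}-\hat{\mathbf B}^\top\hat{\boldsymbol\Sigma}_{XX}\hat{\mathbf B}. \tag{1}$$

Dutta & Genton (2017) take $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Sigma}$ to be moments weighted by projection depth. Their central robustness result (Proposition 3 there) gives the breakdown point (BP) of this estimator. Its proof combines a breakdown theorem for the weighted location (Zuo, Cui, & Young, 2004), another for the weighted scatter (Zuo & Cui, 2005, Theorem 3.7), and a norm bound as in Rousseeuw et al. (2004). That argument yields only a lower bound on the BP. Moreover, the cited theorems concern fixed weight functions, while the recommended weights depend on the data.

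Weighting by projection outlyingness goes back to Stahel (1981) and Donoho (1982). The strategy of bounding the projected median and median absolute deviation (MAD) uniformly over directions, and the modified MAD, come from Tyler (1994) and Gather & Hilker (1997). Measuring general position by one positive constant is also a standard device (e.g., Raymaekers & Rousseeuw, 2019).

We use these ideas, but none of the breakdown theorems built on them. A count of the uncontaminated points gives one pair of inequalities for the depth, and this pair controls the cut-off, the location and the scatter together. A single inradius keeps both the MAD and the scatter away from zero. The argument needs no limits or compactness and is the same for fixed and data-dependent weights. A short construction then supplies the missing upper bound.

Section 2 defines the estimator and states the results, of which Proposition 2 is the main one. Section 3 concludes. All proofs are in the Appendix.

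## 2. DEPTH-WEIGHTED REGRESSION

For a unit vector $\mathbf u$, let $M(\mathbf u)$ be the median of the projections $\mathbf u^\top\mathbf z_i$, and let $e_{(1)}\le\dots\le e_{(n)}$ be their absolute deviations from $M(\mathbf u)$. For $1\le k\le d<n$, the modified MAD of order $k$ is

$$s(\mathbf u)=\tfrac12\{e_{(\lfloor (n+k)/2\rfloor)}+e_{(h)}\},\qquad h=\lfloor (n+k+1)/2\rfloor .$$

The ordinary MAD corresponds to $k=1$. Write $D(\mathbf u)=e_{(h)}$, and note that

$$D(\mathbf u)/2\le s(\mathbf u)\le D(\mathbf u),\qquad n<2h\le n+d+1. \tag{2}$$

In particular, an interval containing $h$ of the projections contains $M(\mathbf u)$. The projection depth (Zuo & Serfling, 2000) is

$$\delta(\mathbf z)=\frac1{1+O(\mathbf z)},\qquad O(\mathbf z)=\sup_{\|\mathbf u\|=1}\frac{|\mathbf u^\top\mathbf z-M(\mathbf u)|}{s(\mathbf u)},$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. For $j=1,2$, observation $i$ receives the weight $w_{ji}=g_j\{\delta(\mathbf z_i)/c\}$, where $\kappa>0$ is a tuning constant and

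$$g_j(t)=\frac{\exp\{-\kappa(1-t^{2j})^{2j}\}-e^{-\kappa}}{1-e^{-\kappa}}\quad(0\le t<1),\qquad g_j(t)=1\quad(t\ge1).$$

The cut-off $c$ is either a fixed number in $(0,1)$ or the median of the $n$ depths (Zuo, Cui, & He, 2004). Each $g_j$ is nondecreasing, positive for $t>0$ and continuously differentiable, with $g_j(0)=0$ and $g_j'(t)=O(t^{2j-1})$. Hence, for some constant $L$,

$$g_j(t)\le L\min(t^j,t^{2j})\qquad(t\ge0). \tag{3}$$

The estimator $\mathbf T_n=(\hat{\mathbf B}^\top,\hat{\boldsymbol\alpha})$ is given by Equation (1) with

$$\hat{\boldsymbol\mu}=\frac{\sum_i w_{1i}\mathbf z_i}{\sum_i w_{1i}},\qquad \hat{\boldsymbol\Sigma}=\frac{\sum_i w_{2i}(\mathbf z_i-\hat{\boldsymbol\mu})(\mathbf z_i-\hat{\boldsymbol\mu})^\top}{\sum_i w_{2i}} .$$

It is undefined if $c=0$, if all weights vanish, or if $\hat{\boldsymbol\Sigma}_{XX}$ is singular.

### 2.1. Affine Equivariance

**Proposition 1** *Nonsingular affine maps of $\mathbb R^d$ leave the weights unchanged. Wherever it is defined, $\mathbf T_n$ is regression, $\mathbf y$-affine and $\mathbf x$-affine equivariant.*

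### 2.2. Breakdown Point

The BP (Donoho & Huber, 1983) is the smallest fraction $m/n$ such that replacing $m$ observations can make $\mathbf T_n$ arbitrarily large or undefined. A sample is in general position if no hyperplane contains $d+1$ of its points.

**Proposition 2** *Let $n\ge d+1$ observations be in general position, and let $c$ be fixed or the median depth. For $k=d$, the BP of $\mathbf T_n$ equals*

$$\lfloor (n-p-q+1)/2\rfloor/n .$$

*More generally, it equals $(h-d)/n$ whenever $1\le k\le d$ and $h>d$.*

For $k=d$, the condition $h>d$ is automatic. This case is Proposition 3 of Dutta & Genton (2017), whose statement says "MAD" and whose proof chooses $k=p+q$. The choice matters. For $k=1$ and $n\ge2d$ the BP is $\lfloor (n-2d+2)/2\rfloor/n$, which is strictly smaller when $d\ge3$.

The value for $k=d$ is the bound of Davies (1987) for affine equivariant scatter estimators. That bound does not determine the BP of $\mathbf T_n$, because $\hat{\boldsymbol\Sigma}$ can degenerate while $\hat{\mathbf B}$ stays bounded. The following supplement, which is not needed for Proposition 2, shows that the coefficients themselves explode.

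**Proposition 3** *In the setting of Proposition 2, suppose that (i) $c$ is fixed, or (ii) $h-q\ge n/2$, or (iii) $q\ge2$ and $n>2d$. Then replacing $h-d$ observations can make $\mathbf T_n$ arbitrarily large while it remains defined.*

For $k=d$, condition (ii) holds if $q\le p$, so (ii) or (iii) holds whenever $n>2d$. For the median cut-off with $q>p$ and $n\le 2d$, we claim the upper bound only under the convention that an undefined estimator has broken down. The lower bound never depends on this convention.

### 2.3. Influence Function

Here $c$ is fixed, and depth is based on the population median and MAD. Let $\mathbf Z$ have a spherical law $H$, scaled so that $\mathrm{MAD}(Z_1)=1$. Assume that $Z_1$ has a continuous density $f$ with $f(0)f(1)>0$. Put $R=\|\mathbf Z\|$, $\mathbf U=\mathbf Z/R$ and $W_j(r)=g_j[1/\{c(1+r)\}]$, and define

$$c_0=EW_2(R),\quad c_1=\frac{E\{R^2W_2(R)\}}{d\,c_0},\quad c_2=-\frac{E\{RW_2'(R)\}}{4f(1)},\quad c_3=-\frac{E\{R^3W_2'(R)\}}{4f(1)},$$

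$$K_0=-\frac{E\{|Z_1|W_1'(R)\}}{2f(0)},\quad s_i(r)=E\{U_1^{2i-2}\operatorname{sign}(r|U_1|-1)\},\quad \bar s=\frac{s_1-s_2}{d-1},$$

$$t_1(r)=c_3\{s_2(r)-\bar s(r)\}+r^2W_2(r),\qquad t_2(r)=c_3\bar s(r)-c_1c_2s_1(r)-c_1W_2(r).$$

**Proposition 4** *Under these assumptions, the influence functions (IFs) at $\mathbf z=(\mathbf y^\top,\mathbf x^\top)^\top\ne\mathbf 0$ are*

$$IF(\mathbf z;\hat{\mathbf B},H)=\frac{t_1(\|\mathbf z\|)}{c_0c_1}\frac{\mathbf x\mathbf y^\top}{\|\mathbf z\|^2},\qquad IF(\mathbf z;\hat{\boldsymbol\alpha},H)=\frac{K_0\mathbf y/\|\mathbf z\|+W_1(\|\mathbf z\|)\mathbf y}{EW_1(R)},$$

$$IF(\mathbf z;\hat{\boldsymbol\Sigma}_{\mathbf e},H)=\frac{t_1(\|\mathbf z\|)\,\mathbf y\mathbf y^\top/\|\mathbf z\|^2+t_2(\|\mathbf z\|)\mathbf I_q}{c_0}.$$

*All three are bounded in $\mathbf z$.*

The underlying location and scatter formulas are due to Zuo, Cui, & Young (2004) and Zuo & Cui (2005, Corollary 3.2), and we derive them afresh. Compared with Proposition 4 of Dutta & Genton (2017), the slope has an extra factor $1/c_1$, because the scatter functional at $H$ is $c_1\mathbf I_d$. The sign of $\bar s$ also differs from theirs, and agrees with Zuo & Cui (2005).

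## 3. CONCLUSIONS

For data in general position and contamination below the BP, the depth of a remote point decays at least like the reciprocal of its norm, while the original points keep a fixed positive depth. These two facts suffice to bound the regression estimator. The proof uses only positivity, monotonicity and Inequality (3) for the weights, so Proposition 2 holds for any $g_j:[0,\infty)\to[0,1]$ with those properties.

## APPENDIX

**Proof of Proposition 1.** The median and $s$ are equivariant under univariate affine maps. A nonsingular affine map of $\mathbb R^d$ therefore only permutes the directions in the definition of $O$, and preserves the depths, $c$ and the weights. By Equation (1), the fit is determined by the following equations for its residuals $\mathbf r_i$:

$$\sum_i w_{1i}\mathbf r_i=\mathbf 0,\qquad \sum_i w_{2i}(\mathbf x_i-\hat{\boldsymbol\mu}_X)\mathbf r_i^\top=\mathbf 0 .$$

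Transforming the data and the fit together multiplies the residuals and the centred predictors by nonsingular matrices, which preserves both equations. □

**Proof of Proposition 2.** *Lower bound.* Rescale so that the original points lie in the unit ball. Choose $\rho\in(0,1]$ such that every simplex spanned by $d+1$ of them contains a ball of radius $\rho$. An affine function on a simplex takes its extreme values at vertices. Hence, for every unit vector $\mathbf u$ and real $t$,

$$\text{any } d+1 \text{ original points include one with } |\mathbf u^\top\mathbf z_i-t|\ge\rho. \tag{A1}$$

Replace $m<h-d$ points arbitrarily. By (2), at least $n-h+d+1\ge h$ original points remain, so $|M(\mathbf u)|\le1$ and $D(\mathbf u)\le2$. Any $h$ points of the new sample include $d+1$ original ones, so $D(\mathbf u)\ge\rho$ by (A1). Thus $\rho/2\le s(\mathbf u)\le2$ in every direction. It follows that $O(\mathbf z)\ge(\|\mathbf z\|-1)/2$ everywhere and that $O\le4/\rho$ at the original points. Therefore

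$$\delta(\mathbf z)\le\frac2{1+\|\mathbf z\|}\ \text{ for all }\mathbf z,\qquad \delta(\mathbf z_i)\ge\frac\rho5\ \text{ for original }\mathbf z_i. \tag{A2}$$

The original points form a majority, so the median depth is at least $\rho/5$. Either cut-off is thus at most 1 and bounded away from 0. By (3) and (A2), there are constants $C,\omega>0$, independent of the replacement, such that

$$w_{ji}(1+\|\mathbf z_i\|)^j\le C\ \text{ for all } i,\qquad w_{ji}\ge\omega\ \text{ for original }\mathbf z_i .$$

Consequently, using (A1) with $t=\mathbf u^\top\hat{\boldsymbol\mu}$ for the middle inequality,

$$\|\hat{\boldsymbol\mu}\|\le\frac{nC}\omega,\qquad \frac{\omega\rho^2}{n}\le\mathbf u^\top\hat{\boldsymbol\Sigma}\mathbf u\le\frac{nC}\omega(1+\|\hat{\boldsymbol\mu}\|)^2\quad\text{for all unit }\mathbf u.$$

So $\hat{\boldsymbol\mu}$, $\hat{\boldsymbol\Sigma}_{XY}$ and $\hat{\boldsymbol\Sigma}_{XX}^{-1}$ exist and are uniformly bounded. By Equation (1), so is $\mathbf T_n$.

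*Upper bound.* Suppose that $h<n$. Replace $m=h-d$ points other than $\mathbf z_1$ by copies of $\mathbf z_1$. At least $d+1$ original points remain. Given one of them, $\mathbf z_i\ne\mathbf z_1$, take the hyperplane through $\mathbf z_1$ and $d-1$ of the others. It misses $\mathbf z_i$ and contains $m+d=h$ sample points. Hence $s=0$ in the normal direction, and $\delta(\mathbf z_i)=0$. Only $\mathbf z_1$ and its copies can carry weight, so $\hat{\boldsymbol\Sigma}$ is zero or undefined.

If $h=n$, then $n=d+1$ by (2), and $h-d=1$. Affine maps permute the vertices of a simplex arbitrarily, so all weights are equal and $\hat{\boldsymbol\mu}$ is the sample mean. Send $\mathbf y_1$ to infinity along a line, on which the simplex degenerates at most once. Then $\hat{\boldsymbol\alpha}+\hat{\mathbf B}^\top\hat{\boldsymbol\mu}_X=\hat{\boldsymbol\mu}_Y$ diverges while $\hat{\boldsymbol\mu}_X$ is fixed, so $\mathbf T_n$ is unbounded. □

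**Proof of Proposition 3.** The case $h=n$ was just treated, so let $h<n$ and $m=h-d$. Keep a set $G$ of $n-m\ge d+1$ original points, and call a hyperplane *special* if it passes through $d$ of them.

Given $J\subset G$ with $1\le|J|\le d$, choose $\mathbf b$ in the affine hull of $J$ such that every special hyperplane through $\mathbf b$ contains $J$. Such points are dense in the hull, since only finitely many proper affine subspaces are excluded. Choose $\mathbf v$ parallel to no special hyperplane, and put all $m$ replaced points at $\boldsymbol\zeta=\mathbf b+\varepsilon\mathbf v$. Three facts hold as $\varepsilon\downarrow0$.

(a) *$\mathbf T_n$ is defined.* The point $\boldsymbol\zeta$ lies on no special hyperplane, so any $h$ sample points include a nondegenerate simplex. As in (A1), $\inf_{\mathbf u}D(\mathbf u)>0$. All weights are then positive, and $\hat{\boldsymbol\Sigma}$ is positive definite.

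(b) *The depths on $J\cup\{\boldsymbol\zeta\}$ stay away from 0.* Fix $\mathbf u$ and consider the $h$ points with the smallest deviations. If they include $J$ and $\boldsymbol\zeta$, these points deviate by at most $D(\mathbf u)\le2s(\mathbf u)$. Otherwise they include either $d+1$ points of $G$, or $\boldsymbol\zeta$ together with $d$ points of $G$ whose hyperplane misses $\mathbf b$. These finitely many simplices are nondegenerate even at $\varepsilon=0$. Hence $s(\mathbf u)$ exceeds a positive constant, while all deviations are bounded.

(c) *The depths on $G\setminus J$ are $O(\varepsilon)$.* Each such point is missed by a special hyperplane containing $J$. There are $h$ sample points within $\varepsilon\|\mathbf v\|$ of this hyperplane. In the normal direction, the median is within $\varepsilon\|\mathbf v\|$ of the level of the hyperplane, and $s\le2\varepsilon\|\mathbf v\|$.

*Cases (i) and (ii).* Let $J$ consist of $p$ points with affinely independent predictors, and take $\mathbf v_X$ not parallel to the affine hull of these predictors. There is an affine function, with slope $\mathbf B_0$ independent of $\varepsilon$, whose graph contains $J$ and the line $\mathbf b+\mathbb R\mathbf v$.

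The cut-off stays away from 0. In case (ii) this is because (b) covers $m+p=h-q\ge n/2$ points. The weights are therefore bounded below on $J\cup\{\boldsymbol\zeta\}$, and are $O(\varepsilon^{2j})$ elsewhere by (3) and (c). In particular, $\hat{\boldsymbol\mu}$ is within $O(\varepsilon^2)$ of the graph. Now $\hat{\mathbf B}$ minimizes

$$Q(\mathbf B)=\sum_i w_{2i}\|\mathbf y_i-\hat{\boldsymbol\mu}_Y-\mathbf B^\top(\mathbf x_i-\hat{\boldsymbol\mu}_X)\|^2,$$

and $Q(\mathbf B_0)=O(\varepsilon^4)$. So the fitted residuals are $O(\varepsilon^2)$ at $\boldsymbol\zeta$ and on $J$, and hence also at $\mathbf b$. Subtracting the residuals at $\boldsymbol\zeta$ and $\mathbf b$ gives $\mathbf v_Y-\hat{\mathbf B}^\top\mathbf v_X=O(\varepsilon)$. The admissible vectors $\mathbf v$ are dense, so $\|\mathbf v_Y\|/\|\mathbf v_X\|$ can be arbitrarily large. Thus $\hat{\mathbf B}$ is unbounded.

*Case (iii), with the median cut-off.* Let $|J|=d$. Since $q\ge2$, the hyperplane through $J$ contains a line on which $\mathbf x$ is constant. We may therefore choose $\mathbf b$ with $\mathbf b_X$ bounded and $\mathbf b_Y$ arbitrarily large. For small $\varepsilon$, (b) and (c) show that at most $d<n/2$ points are deeper than $\boldsymbol\zeta$, so $\boldsymbol\zeta$ has weight 1. Hence $\hat{\boldsymbol\alpha}+\hat{\mathbf B}^\top\hat{\boldsymbol\mu}_X=\hat{\boldsymbol\mu}_Y$ is unbounded while $\hat{\boldsymbol\mu}_X$ is bounded. □

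**Proof of Proposition 4.** Let $H_\varepsilon$ be the mixture of $H$ with mass $\varepsilon$ at $\mathbf z$, and let $F$ be the distribution function of $Z_1$. Put $a=\mathbf u^\top\mathbf z$ and $\varepsilon'=\varepsilon/\{2(1-\varepsilon)\}$. The median $M$ and MAD $s$ of $H_\varepsilon$ in direction $\mathbf u$ satisfy

$$F(M)-\tfrac12=\varepsilon'\operatorname{sign}(a-M),\qquad F(M+s)-F(M-s)-\tfrac12=\varepsilon'\operatorname{sign}(|a-M|-s),$$

where $\operatorname{sign}(0)$ stands here for some number in $[-1,1]$. Expanding $F$ at $0$ and $\pm1$ shows that $M$ and $s-1$ are $O(\varepsilon)$, uniformly in $\mathbf u$. Uniformly for $a$ away from $\{0,\pm1\}$, it also gives

$$M=\frac{\varepsilon\operatorname{sign}(a)}{2f(0)}+o(\varepsilon),\qquad s-1=\frac{\varepsilon\operatorname{sign}(|a|-1)}{4f(1)}+o(\varepsilon).$$

At $\mathbf v=r\boldsymbol\theta$, with $r>0$ and $\|\boldsymbol\theta\|=1$, the outlyingness $O_\varepsilon(\mathbf v)$ is the supremum over $\mathbf u$ of

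$$(\mathbf u^\top\mathbf v-M)/s=\mathbf u^\top\mathbf v-M-(s-1)\mathbf u^\top\mathbf v+O\{\varepsilon^2(1+r)\}.$$

Hence $|O_\varepsilon(\mathbf v)-r|\le C\varepsilon(1+r)$, and only directions tending to $\boldsymbol\theta$ affect the supremum. If $\boldsymbol\theta^\top\mathbf z\notin\{0,\pm1\}$, which holds $H$-almost surely since $d\ge2$, it follows that

$$O_\varepsilon(\mathbf v)=r-\varepsilon\psi(\mathbf v)+o(\varepsilon),\qquad \psi(\mathbf v)=\frac{\operatorname{sign}(\boldsymbol\theta^\top\mathbf z)}{2f(0)}+\frac{r\operatorname{sign}(|\boldsymbol\theta^\top\mathbf z|-1)}{4f(1)}.$$

Since $|W_j'(r)|\le C(1+r)^{-2j-1}$, we have $|W_j\{O_\varepsilon(\mathbf v)\}-W_j(r)|\le C\varepsilon(1+r)^{-2j}$ for small $\varepsilon$. Suppose that $\|\phi(\mathbf v)\|\le C(1+r)^j$ and $E\{\phi(\mathbf Z)W_j(R)\}=0$. Dominated convergence gives

$$\frac1\varepsilon\int\phi\,W_j(O_\varepsilon)\,dH_\varepsilon\ \longrightarrow\ \phi(\mathbf z)W_j(\|\mathbf z\|)-E\{\phi(\mathbf Z)W_j'(R)\psi(\mathbf Z)\}, \tag{A3}$$

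and also $\int W_j(O_\varepsilon)\,dH_\varepsilon\to EW_j(R)>0$.

Take $\phi(\mathbf v)=\mathbf v$ and $j=1$. Only the odd term of $\psi$ contributes, and (A3) yields

$$IF(\mathbf z;\hat{\boldsymbol\mu},H)=\frac{K_0\mathbf z/\|\mathbf z\|+W_1(\|\mathbf z\|)\mathbf z}{EW_1(R)}.$$

By (A3), both weighted means are $O(\varepsilon)$, so centring changes the scatter by only $O(\varepsilon^2)$. Now take $\phi(\mathbf v)=\mathbf v\mathbf v^\top-c_1\mathbf I_d$ and $j=2$. Only the even term of $\psi$ contributes. The radius $R$ is independent of $\mathbf U$. By symmetry, $E\{\mathbf U\mathbf U^\top\operatorname{sign}(|\mathbf U^\top\mathbf z|-1)\}$ has eigenvalue $s_2(\|\mathbf z\|)$ along $\mathbf z$ and $\bar s(\|\mathbf z\|)$ on its orthogonal complement. Therefore

$$IF(\mathbf z;\hat{\boldsymbol\Sigma},H)=\frac{t_1(\|\mathbf z\|)\mathbf z\mathbf z^\top/\|\mathbf z\|^2+t_2(\|\mathbf z\|)\mathbf I_d}{c_0}.$$

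Differentiating Equation (1) at $(\boldsymbol\mu,\boldsymbol\Sigma)=(\mathbf 0,c_1\mathbf I_d)$ gives the three formulas. The constants are finite by the decay of $W_j$ and $W_j'$. The IFs are bounded because $|s_i|\le1$ and, by (3), $r^jW_j(r)$ is bounded. □
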